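# Proving Abstractions over Unbounded Time: $C^0$-Dense Termination for Confined Systems in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

One dynamical system is a $c$-abstraction of another if every output trace of the second stays within $c$ of some trace of the first. Mitra gave a simulation-based test of this relation for a bounded time horizon and a shared output map. Its termination guarantee requires the distance between the systems to lie outside $[c/2,2c]$. We give a procedure that is sound for arbitrary Lipschitz outputs on both bounded and unbounded horizons. On a bounded horizon it terminates unless the distance equals $c$.

Our main results concern the unbounded horizon. They assume that both systems have dimension at least three, full-dimensional polyhedral initial sets, and trajectories that stay bounded under small disturbances. No stability is assumed. Given approximations of the systems and of the Jacobian of the abstract one, the procedure terminates on a $C^1$-open and $C^0$-dense set of instances. A second procedure decides every instance that is robust with a known margin. The margin cannot be omitted: already in dimension twelve, no algorithm that reads the systems through approximations decides all robust instances.

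## 1. Introduction

A controller for a vehicle or a power network has no scheduled end of operation. An attack on it may be invisible over any chosen test period and still cause a large deviation later. A slight change in the frequency of an oscillator is enough. A bound on the effect of an attack is therefore most useful when it holds for all time. This paper studies when such a bound can be proved from finitely many numerical computations.

**Role of abstractions.** Let $A_1$ model the attacked system and $A_2$ the intended behavior. Let $D_T$ be the one-sided Hausdorff distance from the traces of $A_1$ to those of $A_2$, in the uniform metric on $[0,T]$. Then $A_2$ is a $c$-abstraction of $A_1$ up to time $T$ if $D_T\le c$.

The main result of Mitra [1] is a semi-decision procedure for this relation, built on the simulation method of [2]. It requires $T<\infty$ and a common output map with upper and lower Lipschitz bounds, and it guarantees termination if $D_T<c/2$ or $D_T>2c$. Its unbounded-time extension concerns only the reach set of a single system.

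Call a system *admissible* if it has dimension at least three, a full-dimensional polyhedral initial set, and trajectories that stay bounded under small disturbances (Definition 2). Our contributions are as follows.

(a) We give one procedure that is sound for all $T\le\infty$ and arbitrary Lipschitz output maps. It terminates whenever $D_T>c$. It also terminates when $D_T<c$, provided that $T<\infty$ or all trajectories converge to asymptotically stable equilibria (Theorems 1 and 2).

(b) Our main theorem is that, for admissible systems and $T=\infty$, the procedure terminates on a $C^1$-open and $C^0$-dense set of instances. For each pair of systems and every $c$ with at most one exception, an arbitrarily $C^0$-small change of one vector field gives termination (Theorem 3). The procedure uses the Jacobian of the abstract system.

(c) For admissible systems and $T=\infty$, abstraction is decidable on instances that are robust with a given margin (Theorem 4).

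(d) If the margin is not given, no algorithm that reads the systems through approximations decides all robust admissible instances (Theorem 5). So "dense" in (b) cannot be replaced by "all robust".

For finite $T$, the removal of the gap $[c/2,2c]$ follows from the $\delta$-decidability theorem of Gao, Avigad and Clarke [3], and we do not claim it as new. That theorem needs bounded quantifiers, including the quantifier over time. The recent approximate decidability results of Platzer and Qian [4] concern bounded-time safety. On unbounded horizons, robustness is known to make reachability decidable [5, 6]. The closest result in form is Neumann's [7]: a sound procedure with dense halting set for the escape of one point under a continuous map. It halts on all robust instances, which by (d) is impossible here.

Known methods for unbounded-time abstraction use simulation functions [8] or incremental stability [9]. Without stability, Liu [10] places a finite model between a system and a nondeterministically disturbed copy of it. This does not certify that a path of the finite model is followed by a solution of an autonomous ODE, which is what abstraction demands of $A_2$. We know of no earlier result of type (b) or (c) for this problem.

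Our proof shows that a grid over-approximation of a flow is a *checkable under-approximation* of a nearby flow (Proposition 7). Several ingredients come from elsewhere. The grid graph is a symbolic image [11], and the comparison of two graphs is the linear distance of [12]. Our witnesses use covering relations with cone conditions [13] and the overlap mechanism of Bonatti–Díaz blenders [14]; these two tools are also combined in [15]. Creating persistent dynamics by $C^0$ perturbation is classical, as in the density of structurally stable flows [16] and the genericity of shadowing for homeomorphisms [17]. Structural stability, however, allows time to be reparametrized, and the trace metric does not. We therefore realize each edge of the graph twice, once slightly early and once slightly late, so that a trajectory can correct its timing forever. Theorem 5 rests on the undecidability of the extension problem [18], which Franek and Krčál [19] applied to robust zeros of equations.

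### 1.1 The Scope

Every answer of the main procedure is correct for the unperturbed input. Perturbations enter only in describing where it terminates. The perturbations we construct are uniformly small but may have large derivatives. We claim neither $C^1$-density nor density in dimensions one and two.

## 2. Dynamical Systems

Standard notation is collected in Appendix A.

**Definition 1.** An $(n,m)$-dimensional *system* $A=\langle\Theta,f,g\rangle$ consists of a polyhedron $\Theta\subset\mathbb R^n$ of initial states, a Lipschitz vector field $f$ on $\mathbb R^n$, and a Lipschitz output map $g:\mathbb R^n\to\mathbb R^m$.

We write $\phi_t$ for the flow, $\nu_x(t)=g(\phi_t(x))$ for the output from $x$, and $A[f']=\langle\Theta,f',g\rangle$. The *traces* of $A$ are the functions $\nu_x$ with $x\in\Theta$. A *$\delta$-trajectory* is a locally Lipschitz curve $\gamma$ with $|\dot\gamma-f(\gamma)|\le\delta$ almost everywhere.

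**Definition 2.** A system is *confined* if, for some $\delta>0$, all $\delta$-trajectories starting in $\Theta$ stay in one bounded set. It is *admissible* if it is confined, $n\ge3$, and $\Theta$ is the closure of its interior.

For instance, $A$ is confined if $\Theta$ lies in a Euclidean ball on whose boundary $f$ points strictly inward. Confinement is preserved by sufficiently small uniform changes of $f$.

**Trace metrics.** Let $A_1,A_2$ have state dimensions $n_1,n_2$ and the same output dimension. Let $L\ge1$ be an integer Lipschitz bound for the $f_i$ and $g_i$. For $T\le\infty$ put
$$
d_T(x,y)=\sup_{t\in[0,T]\cap\mathbb R}|\nu^1_x(t)-\nu^2_y(t)|,\qquad
D_T(A_1,A_2)=\sup_{x\in\Theta_1}\inf_{y\in\Theta_2}d_T(x,y).
$$
We write $A_1\preceq_{c,T}A_2$ if $D_T\le c$.

**Proposition 1.** *For $T<\infty$, the function $d_T$ is $Le^{LT}$-Lipschitz in each argument, and $D_T$ is continuous under locally uniform changes of the $f_i$ and $g_i$. Moreover, $D_\infty=\sup_{T<\infty}D_T$.*

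*Proof.* The first two statements follow from Grönwall's inequality. Let $b=\sup_TD_T$, so $b\le D_\infty$. If $b<\infty$ and $x\in\Theta_1$, the sets $\{y\in\Theta_2:d_T(x,y)\le b\}$ are nonempty, compact and nested. A common point has $d_\infty(x,y)\le b$. ∎

**The decision problem.** The input consists of $\Theta_1,\Theta_2,L$, a rational $c>0$, and a horizon $T$ that is rational or infinite. The maps $f_i,g_i$ are given by an oracle. For a rational box and a rational $\eta>0$, it returns rational polynomial approximations with uniform error less than $\eta$ on that box. If $f_2$ is $C^1$, the oracle also approximates $Df_2$. The task is to decide whether $A_1\preceq_{c,T}A_2$, whichever valid answers the oracle gives.

Validated integration then approximates the flows and outputs to any accuracy on compact sets. In the $C^1$ case it also approximates the derivative of the flow of $f_2$.

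**Example.** Let $O_\omega$ have initial set $[1,2]^3$, output $(x_1,x_2)$, and the following dynamics in cylindrical coordinates:
$$
\dot r=r\,\frac{1-r^2}{1+r^2},\qquad \dot\vartheta=\omega,\qquad \dot x_3=-x_3 .
$$
This system is admissible. We have $D_\infty(O_1,O_1)=0$, but $D_\infty(O_1,O_\omega)\ge2$ for every $\omega\ne1$. Finitely many oracle answers cannot separate $O_1$ from all nearby $O_\omega$. Hence the termination hypothesis $D_T<c/2$ of [1] cannot suffice when $T=\infty$.

### 2.1 Working with Pipe Graphs

A pipe in [1] is a finite sequence of enclosures. To describe infinite traces, we arrange such segments in a graph.

**Definition 3.** A *pipe graph* $G$ is a finite directed graph with a nonempty set of initial vertices, in which every vertex has a successor. It has a rational radius $r_G>0$, and each vertex $p$ has a rational piecewise linear label $\ell_p:[0,1]\to\mathbb R^m$.

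A *path* is an infinite sequence $p_0\to p_1\to\cdots$ with $p_0$ initial. A trace $\nu$ *follows* it if
$$
|\nu(k+t)-\ell_{p_k}(t)|\le r_G\qquad(k\ge0,\ 0\le t\le1).
$$
The graph is *outer* for $A$ if every trace of $A$ follows some path. It is *inner* for $A$ if every path is followed by some trace of $A$.

For two pipe graphs define
$$
d_H(G_1,G_2)=\max_{(p_k)}\ \min_{(q_k)}\ \max_k\|\ell_{p_k}-\ell_{q_k}\|,
$$
where $(p_k)$ and $(q_k)$ range over the paths of $G_1$ and $G_2$. Only finitely many values occur, so these extrema are attained.

**Proposition 2.**

1. *For rational $b$, the inequality $d_H(G_1,G_2)\le b$ is decidable in polynomial space.*
2. *If $G_1$ is outer for $A_1$ and $G_2$ is inner for $A_2$, then $D_\infty\le d_H(G_1,G_2)+r_{G_1}+r_{G_2}$.*
3. *If $G_1$ is inner for $A_1$ and $G_2$ is outer for $A_2$, then $D_\infty\ge d_H(G_1,G_2)-r_{G_1}-r_{G_2}$.*

*Proof.* (1) Given a path $(p_k)$, let $S_k$ be the set of endpoints of initial segments $q_0,\dots,q_k$ in $G_2$ with $\|\ell_{p_j}-\ell_{q_j}\|\le b$ for all $j\le k$. The set $S_{k+1}$ is determined by $S_k$ and $p_{k+1}$. By König's lemma, $(p_k)$ has an infinite match exactly when no $S_k$ is empty. So the inequality fails exactly when a pair $(p,\emptyset)$ is reachable in the graph of pairs $(p,S)$. Savitch's theorem gives the space bound.

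(2) A trace of $A_1$ follows a path of $G_1$. A nearest path of $G_2$ is followed by a trace of $A_2$. Apply the triangle inequality.

(3) Take a trace of $A_1$ that follows a maximizing path of $G_1$. Every trace of $A_2$ follows a path of $G_2$, and the triangle inequality applies again. ∎

### 2.2 Witnesses

We next give finite evidence that a graph is outer or inner. A set $N$ of states *fits* a vertex $p$ if $|\nu_x(t)-\ell_p(t)|<r_G$ for all $x\in N$ and $t\in[0,1]$.

**Definition 4.** An *outer witness* assigns to each vertex $p$ a polyhedron $N_p$ that fits $p$, such that
$$
\Theta\subset\bigcup_{p\text{ initial}}N_p,\qquad
\phi_1(N_p)\subset\operatorname{int}\bigcup_{q:\,p\to q}N_q .
$$

**Definition 5.** Let $f$ be $C^1$, let $n\ge2$, and put $I=[-1,1]$. An *inner witness* assigns to each vertex $p$ a rational affine bijection $a_p$ of $\mathbb R^n$ such that $a_p(I^n)$ fits $p$. For initial $p$ we require $a_p(I\times\{0\})\subset\Theta$.

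It also assigns to each edge $p\to q$ finitely many full-dimensional rational boxes $U\times S\subset I\times I^{n-1}$. Write
$$
F=a_q^{-1}\circ\phi_1\circ a_p=(F^u,F^s),
$$
where $F^u$ is the first coordinate. The boxes must satisfy three conditions.

- **(W1)** Every 1-Lipschitz $\psi:I\to I^{n-1}$ has $\psi(U)\subset S$ for at least one box.
- **(W2)** On each box, $|F^s|<1$. Also $F^u<-1$ on the face $\{\min U\}\times S$, and $F^u>1$ on the face $\{\max U\}\times S$.
- **(W3)** At each point $z$ of each box, $|DF^s(z)(1,w)|<DF^u(z)(1,w)$ for all $w\in I^{n-1}$.

**Proposition 3.** *A graph with an outer witness is outer. A graph with an inner witness is inner.*

*Proof.* In the outer case, for $x\in\Theta$ choose a path inductively with $\phi_k(x)\in N_{p_k}$. The trace $\nu_x$ follows it.

In the inner case, call $a_p(\operatorname{graph}\psi)$ a *plaque* at $p$ if $\psi:I\to I^{n-1}$ is 1-Lipschitz. Fix such a plaque and an edge $p\to q$, and choose a box by (W1). For $u<u'$ in $U$, the segment from $z=(u,\psi(u))$ to $z'=(u',\psi(u'))$ lies in the box and has direction $(1,w)$ with $|w|\le1$. Integrating (W3) gives
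$$
|F^s(z')-F^s(z)|<F^u(z')-F^u(z).
$$
Thus $F$ maps the graph of $\psi|_U$ to the graph of a 1-Lipschitz function. By (W2), its domain contains $I$ and its values lie in $I^{n-1}$. So the time-one image of the plaque contains a plaque at $q$.

Given a path, start with the plaque $\Gamma_0=a_{p_0}(I\times\{0\})\subset\Theta$ and choose plaques $\Gamma_{k+1}\subset\phi_1(\Gamma_k)$ at $p_{k+1}$. The nonempty compact sets $\phi_{-k}(\Gamma_k)$ are nested. The trace from a common point follows the path. ∎

## 3. A Semi-decision Procedure for Abstraction

For $T=\infty$, the procedure looks for two kinds of certificate. The first is a strict form of an approximate simulation relation [8].

**Definition 6.** A *relation certificate* is a polyhedron $N\subset\mathbb R^{n_1+n_2}$ such that:

- $d_1<c$ on $N$;
- the time-one map of the product flow sends $N$ into $\operatorname{int}N$;
- for each $x\in\Theta_1$ there is $y\in\Theta_2$ with $(x,y)\in N$.

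A *graph certificate*, available when $f_2$ is $C^1$, consists of a graph $G_1$ with an outer witness for $A_1$ and a graph $G_2$ with an inner witness for $A_2$, such that
$$
d_H(G_1,G_2)+r_{G_1}+r_{G_2}<c .
$$

Candidate certificates are finite rational objects. Fix an enumeration of them.

**Algorithm 1.** For $j=1,2,\dots$ do the following.

1. Set $T_j=\min(T,j)$ and $\eta=2^{-j}/(3L\cdot3^{Lj})$.
2. Compute finite $\eta$-dense sets $X_i\subset\Theta_i$.
3. For $x\in X_1$ and $y\in X_2$, compute by simulation a rational $\hat d(x,y)$ within $2^{-j}/3$ of $d_{T_j}(x,y)$.
4. Let $\hat D=\max_x\min_y\hat d(x,y)$, with the maximum attained at $x_*$.
5. If $\hat D>c+2^{-j}$, return COUNTEREX $(x_*,\eta)$.
6. If $T_j=T$ and $\hat D<c-2^{-j}$, return $c$-ABSTRACTION.
7. If $T=\infty$, run the validity tests of the first $j$ candidates for $j$ further steps each. If one succeeds, return $c$-ABSTRACTION.

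### 3.1 Description of the Algorithm

Lines 1–6 estimate the distance on growing horizons. By Proposition 1, moving either initial state by $\eta$ changes $d_{T_j}$ by at most $2^{-j}/3$. Therefore
$$
|\hat D-D_{T_j}|\le2^{-j}.\tag{1}
$$
The next proposition supplies the tests in line 7. By the *$C^1$ topology* on instances we mean convergence of $c$ together with locally uniform convergence of $f_1,f_2,g_1,g_2$ and $Df_2$, with the initial sets fixed.

**Proposition 4.** *Validity of a certificate is semi-decidable. A valid certificate remains valid on a $C^1$-neighborhood of the instance.*

*Proof.* The conditions on initial sets are sentences of linear real arithmetic. So is (W1): it fails for boxes $U_i\times S_i$ exactly when there are $u_i\in U_i$ and $s_i\in I^{n-1}\setminus S_i$ with $|s_i-s_k|\le|u_i-u_k|$ for all $i,k$. Indeed, a violating $\psi$ supplies such points, and such points give a violating $\psi$ by piecewise linear interpolation. None of these conditions involves the $f_i$ or $g_i$.

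The inequality involving $d_H$ is open in $c$ and semi-decidable by Proposition 2. Each remaining condition says that a computable continuous map sends a given polyhedron into a given open set. By compactness, this is confirmed at some finite accuracy whenever it holds. It also persists under small perturbations, since flows depend continuously on $f$ and their derivatives depend continuously on $(f,Df)$. ∎

### 3.2 Soundness and Termination of the Algorithm

**Theorem 1.** *Algorithm 1 is sound for every $T\le\infty$. If it returns $c$-ABSTRACTION, then $A_1\preceq_{c,T}A_2$. If it returns COUNTEREX $(x_*,\eta)$, then $D_T>c$, and every trace from $\Theta_1\cap B_\eta(x_*)$ is more than $c$ away from every trace of $A_2$.*

*Proof.* At line 5, every $x\in\Theta_1\cap B_\eta(x_*)$ and $y\in\Theta_2$ satisfy $d_T(x,y)\ge\hat D-2^{-j}>c$. Line 6 is sound by (1).

A relation certificate gives, for each $x\in\Theta_1$, a point $y\in\Theta_2$ such that the product trajectory lies in $N$ at all integer times. Hence $d_\infty(x,y)\le c$. Graph certificates are sound by Propositions 3 and 2(2). ∎

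**Theorem 2.** *Algorithm 1 terminates in each of the following cases:*

1. *$T\le\infty$ and $D_T>c$;*
2. *$T<\infty$ and $D_T<c$;*
3. *$T=\infty$, $D_\infty<c$, and every trajectory of either system from its initial set converges to an asymptotically stable equilibrium.*

*Proof.* Cases 1 and 2 follow from (1) and Proposition 1.

For case 3, let $\Psi$ be the time-one map of the product flow, and let $\mathcal O$ be the open set $\{d_1<c\}$. Given $x\in\Theta_1$, choose $y\in\Theta_2$ with $d_\infty(x,y)<c$. The points $z_k=\Psi^k(x,y)$ converge to an asymptotically stable equilibrium $z_*$. Since $d_1(z_k)\le d_\infty(x,y)$, the set $\mathcal O$ contains $z_*$ and all $z_k$.

A sublevel set of a local Lyapunov function gives a compact neighborhood of $z_*$ in $\mathcal O$ that $\Psi$ maps into its own interior. Some $z_k$ lies in that interior. Add small closed balls in $\mathcal O$ around $z_{k-1},\dots,z_0$, in this order, each mapped into the interior of the set chosen before it. This gives a compact $C_x\subset\mathcal O$ with $\Psi(C_x)\subset\operatorname{int}C_x$ and $(x,y)\in\operatorname{int}C_x$.

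The same $y$ and $C_x$ serve all initial states near $x$, so a finite union $C$ of such sets serves all of $\Theta_1$. Any polyhedron $N$ with $C\subset N\subset\mathcal O\cap\Psi^{-1}(\operatorname{int}C)$ is a relation certificate. ∎

Cases 1 and 2 use only simulations and finite covers, so they also hold for compact initial sets given by covers. They contain the termination theorem of [1].

**Proposition 5.** *Among instances with $T=\infty$ and $f_2\in C^1$, the halting set of Algorithm 1 is $C^1$-open.*

*Proof.* The algorithm halts exactly when $D_\infty>c$ or a valid certificate exists. These conditions are open by Propositions 1 and 4. ∎

## 4. Unbounded Time without Stability

### 4.1 Grid Graphs

Define constants that depend only on $L$:
$$
E=3^L,\qquad K=(1+L)(3E+7),\qquad R=LE(K+2)+2.
$$
Fix a system $A$ and a rational $h>0$. For $p\in2h\mathbb Z^n$, one simulation of unit duration gives a rational point $\hat p$ and a label $\ell_p$ with
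$$
|\hat p-\phi_1(p)|\le h,\qquad |\ell_p(t)-\nu_p(t)|\le h\quad(0\le t\le1).
$$
Declare $p$ initial if $B_h(p)$ meets $\Theta$. Put $p\to q$ if $|q-\hat p|\le(E+3)h$. Let $G_h(A)$ be the part of this graph reachable from the initial vertices, with radius $Rh$.

**Proposition 6.**

1. *If $p\to q$, then any $x\in B_{2h}(p)$ is joined to any $y\in B_{2h}(q)$ by a $C^1$ curve on $[0,1]$ that is a $(K-2)h$-trajectory.*
2. *If $f'$ is Lipschitz and $\|f'-f\|\le Kh$, then $B_{2h}(p)$ fits $p$ for the system $A[f']$.*
3. *If $A$ is confined, then for all small $h$ the vertices of $G_h(A)$ lie in a bounded set independent of $h$. Whenever $G_h(A)$ is finite, the cubes $B_h(p)$ form an outer witness for $A$.*

*Proof.* (1) The vector $\zeta=y-\phi_1(x)$ satisfies
$$
|\zeta|\le2h+(E+3)h+h+2Eh=(3E+6)h.
$$
The curve $\gamma(t)=\phi_t(x)+t\zeta$ has $|\dot\gamma-f(\gamma)|\le(1+L)|\zeta|\le(K-2)h$.

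(2) Let $\phi'$ be the flow of $f'$. For $x\in B_{2h}(p)$ and $t\in[0,1]$, Grönwall's inequality gives $|\phi'_t(x)-\phi_t(p)|\le E(K+2)h$. This uses only the Lipschitz constant of $f$. So the output differs from $\ell_p$ by at most $(R-1)h$.

(3) Initial vertices are within $h$ of $\Theta$. By (1), every other vertex lies on a $Kh$-trajectory from $\Theta$. This proves the first statement. If $x\in B_h(p)$, then $|\phi_1(x)-\hat p|\le(E+1)h$. Every point within $h$ of $\phi_1(x)$ therefore lies in a cube $B_h(q)$ with $p\to q$. Together with (2), this verifies Definition 4. ∎

### 4.2 Realizing a Grid Graph

The next proposition is the central construction.

**Proposition 7.** *Let $A$ be admissible and $G_h(A)$ finite. There is a smooth Lipschitz vector field $f'$ with $\|f'-f\|\le Kh$ such that $G_h(A)$ has an inner witness for $A[f']$.*

*Proof.* Write coordinates as $(u,s,\theta)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^{n-2}$. The coordinate $u$ will select the next edge, $s$ will separate incoming edges, and $\theta$ will measure the timing error.

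*Step 1: junctions.* Choose distinct rational points $x_p\in\operatorname{int}B_{2h}(p)$, with $x_p\in\operatorname{int}\Theta$ for initial $p$. This is possible because $\Theta$ is the closure of its interior. Choose rational matrices $M_p$ of positive determinant whose last columns $v_p$ satisfy $|v_p-f(x_p)|<h$.

A *branch* is a triple $e=(p,q,\sigma)$ with $p\to q$ and $\sigma=\pm1$. Choose rationals $\alpha_e\in[-\frac18,\frac18]$ and $\kappa\in(0,\frac1{16})$ such that
$$
|\alpha_e-\alpha_{e'}|>4\kappa\qquad(e\ne e').\tag{2}
$$

*Step 2: one curve for each branch.* For small $\tau>0$ let $J=[-\tau,1+\tau]$. Call $[-\tau,3\tau]$ the *start zone* and $[1-3\tau,1+\tau]$ the *finish zone*. Let $\chi\ge0$ be a smooth function that is positive exactly on $(2\tau,4\tau)$ and has $|\chi'|\le\kappa$. We may scale $\chi$ down as needed.

We construct smooth immersions $\gamma_e:J\to\mathbb R^n$ with $|\dot\gamma_e-f(\gamma_e)|<Kh$ and
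$$
\gamma_e(t)=\begin{cases}
x_p+M_p\big(\alpha_e\chi(t),\,0,\,t\big)&\text{in the start zone},\\
x_q+M_q\big(0,\,\alpha_e\chi(1-t)\mathbf 1,\,t-1\big)&\text{in the finish zone}.
\end{cases}\tag{3}
$$
They will also have the following property.

$(*)$ If $\gamma_e(t)=\gamma_{e'}(t')$ and $(e,t)\ne(e',t')$, then both $t$ and $t'$ are within $2\tau$ of $\{0,1\}$.

Start with the curve from $x_p$ to $x_q$ given by Proposition 6(1). Replace it by $x_p+tv_p$ for $t\le5\tau$ and by $x_q+(t-1)v_q$ for $t\ge1-5\tau$. Restore continuity by adding to the middle part an affine function of $t$, whose $C^1$ norm is $O(\tau)$. For small $\tau$, the result is a $(K-1)h$-trajectory on $[-2\tau,1+2\tau]$.

Convolve with a sufficiently narrow, even, nonnegative kernel. The curve becomes smooth, remains straight for $t\le4\tau$ and $t\ge1-4\tau$, and has error less than $Kh$ on $J$. Add the two terms involving $\chi$ in (3), with $\chi$ small enough to preserve this strict bound. We take $\tau$ so small that the pieces (3) at different vertices lie in disjoint balls around the points $x_p$.

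Finally add $\beta(t)(\zeta_e+t\zeta'_e)$, where $\beta\ge0$ is smooth and positive exactly on $(3\tau,1-3\tau)$, and $\zeta_e,\zeta_e'\in\mathbb R^n$ are parameters. For $t$ in this open interval and $(e',t')\ne(e,t)$, each of
$$
\gamma_e(t)-\gamma_{e'}(t')\qquad\text{and}\qquad\dot\gamma_e(t)
$$
is a surjective affine function of the parameters. Its zero set in the space of parameters and times therefore has codimension $n$. There are at most two time variables and $n\ge3$, so this set projects to a null set of parameters. Choose small parameters outside these finitely many null sets.

The curves are now immersions, and coincidences occur only between pieces (3) at the same vertex and with the same coordinate $\theta$. If $\theta>2\tau$, both pieces are start pieces and $\chi(\theta)>0$. Then (3) forces $e=e'$ and $t=t'$. The same holds for finish pieces if $\theta<-2\tau$. This proves $(*)$.

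*Step 3: tubes.* Choose affine maps $\Lambda_e(t):\mathbb R^{n-1}\to\mathbb R^n$, smooth in $t$, with
$$
\Lambda_e(t)(u,s)=\begin{cases}
M_p(\alpha_e+\kappa u,\ s,\ 0)&\text{in the start zone},\\
M_q(u,\ \alpha_e\mathbf 1+\kappa s,\ \sigma/2)&\text{in the finish zone}.
\end{cases}\tag{4}
$$
We require that the columns of the linear part, followed by $\dot\gamma_e(t)$, form a positively oriented basis. This holds in both zones by (3). It can be maintained between them because the positive completions of a nonzero vector form a connected set, and a bundle over an interval is trivial.

Let $W=[-2,2]\times I^{n-2}$. For small rational $\rho>0$ define
$$
\Phi_e(t,w)=\gamma_e(t)+\rho\,\Lambda_e(t)(w),\qquad(t,w)\in J\times W.
$$
For small $\rho$, each $\Phi_e$ extends to a local diffeomorphism on a neighborhood of $J\times W$, and
$$
|\partial_t\Phi_e-f(\Phi_e)|<Kh.\tag{5}
$$

**Claim.** For small $\rho$, suppose that $\Phi_e(t,w)=\Phi_{e'}(t',w')$ and $(e,t,w)\ne(e',t',w')$. Then, after possibly exchanging the triples, $|t|<2\tau$, $|t'-1|<2\tau$, and $e$ starts at the vertex where $e'$ ends.

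Suppose there are counterexamples with $\rho\to0$. Pass to a subsequence on which $e,e'$ are fixed and $t,t'$ converge to $\bar t,\bar t'$. Then $\gamma_e(\bar t)=\gamma_{e'}(\bar t')$.

If $(e,\bar t)=(e',\bar t')$, write $\Lambda_e(t)(w)=b(t)+C(t)w$. By the inverse function theorem, the map
$$
(t,y,\rho)\mapsto\big(\gamma_e(t)+\rho b(t)+C(t)y,\ \rho\big)
$$
is injective near $(\bar t,0,0)$. Taking $y=\rho w$ gives $(t,w)=(t',w')$, a contradiction.

Otherwise $(*)$ shows that $t$ and $t'$ eventually lie in zones at the same vertex. Write $w=(u,s)$ and $w'=(u',s')$, and compare coordinates using (3) and (4).

- *Two start zones.* The last coordinate gives $t=t'$. The first gives
$$
|\alpha_e-\alpha_{e'}|\,(\chi(t)+\rho)=\rho\kappa|u-u'|\le4\rho\kappa .
$$
By (2), $e=e'$. Then $w=w'$, a contradiction.

- *Two finish zones.* The last coordinate gives $t+\rho\sigma/2=t'+\rho\sigma'/2$, so $|t-t'|\le\rho$. The second coordinate gives
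$$
|\alpha_e-\alpha_{e'}|\,(\chi(1-t)+\rho)\le|\chi(1-t)-\chi(1-t')|+2\rho\kappa\le3\rho\kappa .
$$
Again $e=e'$. Then $t=t'$ and $w=w'$, a contradiction.

- *One zone of each kind.* Say $t\ge-\tau$ is in a start zone and $t'\le1+\tau$ is in a finish zone. The last coordinate gives $t=t'-1\pm\rho/2$. Thus $|t|$ and $|t'-1|$ are at most $\tau+\rho/2<2\tau$, and this is not a counterexample.

The Claim follows.

*Step 4: the vector field.* On the compact set $Z=\bigcup_e\Phi_e(J\times W)$ define
$$
V(\Phi_e(t,w))=\partial_t\Phi_e(t,w).
$$
In the overlaps described by the Claim, all these velocities equal the vector $v_p$ of the common vertex. So $V$ is well defined.

Near each $z\in Z$, the field $V$ has a smooth extension. Indeed, by compactness, the preimages of points of $Z$ near $z$ are near the preimages of $z$. If $z$ has one preimage, use $\partial_t\Phi_e\circ\Phi_e^{-1}$ with the local inverse. If it has several, use the constant $v_p$.

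By (5), these extensions are within $Kh$ of $f$ on small neighborhoods. Cover $Z$ by finitely many such neighborhoods. On $\mathbb R^n\setminus Z$ use a mollification of $f$ that is within $Kh$ of $f$. A partition of unity gives a smooth $f'$ with $f'=V$ on $Z$ and $\|f'-f\|\le Kh$. It agrees with the mollification outside a compact set, so it is Lipschitz. Each curve $t\mapsto\Phi_e(t,w)$ is a trajectory of $f'$.

*Step 5: the witness.* Put $a_p(z)=x_p+\rho M_pz$. We take $\rho<\tau$ so small that $a_p(I^n)\subset B_{2h}(p)$ for all $p$, and $a_p(I^n)\subset\Theta$ for initial $p$. By Proposition 6(2), $a_p(I^n)$ fits $p$ for $A[f']$.

For $(u,s)\in W$ and $|\theta|\le1$, equations (3) and (4) give
$$
\Phi_e(\rho\theta,u,s)=a_p(\alpha_e+\kappa u,\,s,\,\theta),\qquad
\Phi_e(1+\rho\theta,u,s)=a_q(u,\,\alpha_e\mathbf 1+\kappa s,\,\theta+\sigma/2).
$$
Let $U_e=[\alpha_e-2\kappa,\alpha_e+2\kappa]\subset[-\frac14,\frac14]$. On $U_e\times I^{n-1}$, the map $F$ of Definition 5 for the flow of $f'$ is therefore
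$$
F(u,s,\theta)=\Big(\frac{u-\alpha_e}{\kappa},\ \alpha_e\mathbf 1+\kappa s,\ \theta+\frac\sigma2\Big).
$$
Assign to the edge $p\to q$ the two boxes
$$
U_{(p,q,+1)}\times I^{n-2}\times[-1,\tfrac14],\qquad
U_{(p,q,-1)}\times I^{n-2}\times[-\tfrac14,1].
$$

For (W1), let $\psi$ be 1-Lipschitz. If the last coordinate of $\psi(0)$ is at most $0$, that coordinate is at most $\frac14$ on $[-\frac14,\frac14]$, and the first box works. Otherwise the second works.

For (W2), $F^u$ equals $-2$ and $2$ on the two faces. The middle coordinates of $F$ have size at most $\frac18+\kappa$, and the last has size at most $\frac34$.

For (W3), $DF^u(1,w)=1/\kappa>1\ge|DF^s(1,w)|$. ∎

### 4.3 Dense Termination

**Theorem 3.** *Let $A_1,A_2$ be admissible and let $T=\infty$. There is a number $c^*\in[0,\infty)$ such that the following hold for every rational $c>0$ and every $\varepsilon>0$.*

1. *If $c>c^*$, there is a smooth Lipschitz $f_2'$ with $\|f_2'-f_2\|<\varepsilon$ such that Algorithm 1 returns $c$-ABSTRACTION on $(A_1,A_2[f_2'])$.*
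2. *If $c<c^*$, there is a smooth Lipschitz $f_1'$ with $\|f_1'-f_1\|<\varepsilon$ such that Algorithm 1 returns COUNTEREX on $(A_1[f_1'],A_2)$.*

*Consequently, among admissible instances with $f_2\in C^1$, the halting set is $C^1$-open, and it is dense with respect to uniform changes of $(f_1,f_2,c)$.*

*Proof.* Fix graphs $G_h(A_i)$ for $h=2^{-j}$. By Proposition 6(3), for small $h$ they are finite and their labels are uniformly bounded. Put
$$
\Delta_h=d_H\big(G_h(A_1),G_h(A_2)\big),\qquad c^*=\liminf_{h\to0}\Delta_h<\infty .
$$

If $c>c^*$, choose $h$ with $Kh<\varepsilon$ and $\Delta_h+2Rh<c$. The graph $G_h(A_1)$ has an outer witness for $A_1$. Proposition 7 gives $f_2'$ such that $G_h(A_2)$ has an inner witness for $A_2[f_2']$. Together they form a graph certificate. Line 5 never returns, by Theorem 1, so line 7 eventually does.

If $c<c^*$, choose $h$ with $Kh<\varepsilon$ and $\Delta_h-2Rh>c$. Proposition 7 gives $f_1'$ such that $G_h(A_1)$ is inner for $A_1[f_1']$. Since $G_h(A_2)$ is outer for $A_2$, Proposition 2(3) yields $D_\infty(A_1[f_1'],A_2)>c$. Theorems 1 and 2 give the conclusion.

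For small $\varepsilon$ the perturbed systems are admissible, and the case $c=c^*$ is removed by a small change of $c$. This proves density. Openness is Proposition 5. ∎

The exceptional value is unavoidable. If both outputs are constant and exactly $c$ apart, no change of the vector fields makes the algorithm halt.

Part 1 would fail with relation certificates alone. For $A_1=A_2=O_1$ we may use identical graphs, so $c^*=0$. Yet for $c<1$, no system has a relation certificate as an abstraction of $O_1$. Such a certificate would remain valid for nearby $O_\omega$. One trace would then be within $c$ of two traces that are at least $2$ apart.

### 4.4 Robust Instances

**Definition 7.** Let $0<\varepsilon<c$. An *$\varepsilon$-perturbation* of $(A_1,A_2,c)$ is an instance $(A_1[f_1'],A_2[f_2'],c')$ with Lipschitz $f_i'$, $\|f_i'-f_i\|\le\varepsilon$ and $|c'-c|\le\varepsilon$. The instance is *$\varepsilon$-robust* if all its $\varepsilon$-perturbations have the same answer for $T=\infty$. It is *robust* if it is $\varepsilon$-robust for some $\varepsilon$.

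Comparing two over-approximations does not in general decide abstraction. For admissible systems with a known margin, it does.

**Theorem 4.** *There is an algorithm that, given admissible $A_1,A_2$ and rationals $0<\varepsilon<c$, always halts with an answer that is correct at $T=\infty$ for some $\varepsilon$-perturbation of the input. In particular, it decides every $\varepsilon$-robust admissible instance. It uses no derivatives.*

*If all $\varepsilon$-trajectories from the initial sets are known to stay in $B_M(0)$, then $(2RM/\varepsilon+2)^{n_i}$ simulations of $A_i$ of unit duration suffice. The remaining work takes space polynomial in the size of the resulting graphs.*

*Proof.* Explore the graphs $G_h(A_i)$ for $h=2^{-j}\varepsilon/(2R)$, $j\ge0$, in parallel. Stop when both explorations finish for one $h$, which happens by Proposition 6(3). Answer yes exactly when $d_H(G_h(A_1),G_h(A_2))\le c$.

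Note that $Kh\le\varepsilon$ and $2Rh\le\varepsilon$. Let $f_1',f_2'$ be given by Proposition 7. After a yes, Proposition 2(2) gives $D_\infty(A_1,A_2[f_2'])\le c+\varepsilon$. After a no, Proposition 2(3) gives $D_\infty(A_1[f_1'],A_2)>c-\varepsilon$. In both cases the answer is correct for an $\varepsilon$-perturbation.

Under the additional hypothesis, use only $j=0$. By the proof of Proposition 6(3), all vertices lie in $B_{M+h}(0)$, which contains at most $(M/h+2)^{n_i}$ lattice points. The space bound is Proposition 2(1). ∎

To show that the margin is needed, we use [18, Theorem 1.1(a), with $k=2$]:

> It is undecidable, given finite simplicial complexes $Y\subset X$ with $\dim X=4$ and a simplicial map $\Omega$ from $Y$ to a fixed triangulation of $S^2$, whether $\Omega$ extends to a continuous map $X\to S^2$.

By the homotopy extension property, extendability depends only on the homotopy class of $\Omega$.

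**Theorem 5.** *No oracle algorithm halts with the correct answer on all robust admissible instances with $T=\infty$. This holds even for smooth systems with $n_1=3$, $n_2=12$, $m=3$ and $c=4$, and even if the oracle approximates derivatives of every order.*

*Proof.* Given $(X,Y,\Omega)$, regard $\Omega$ as a computable map into the unit sphere of $\mathbb R^3$. In this proof we use the Euclidean norm on that space.

*The instance.* Embed $X$ linearly in $\mathbb R^9$ with rational vertices. Triangulate a cube containing $X$ in its interior so that subdivisions of $X$ and $Y$ are subcomplexes. Let $N_Y\subset N_X$ be their closed simplicial neighborhoods in the second barycentric subdivision. These regular neighborhoods [20] are full-dimensional polyhedra, with computable deformation retractions $r_Y$ onto $Y$ and $r_X$ onto $X$.

Compute a polynomial map $P:\mathbb R^9\to\mathbb R^3$ with $|P-\Omega\circ r_Y|<\frac14$ on $N_Y$. Choose the following smooth functions, computable together with their derivatives:

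- $\lambda:\mathbb R^9\to[0,1]$, equal to $1$ on $Y$ and to $0$ outside $N_Y$;
- $b:\mathbb R^9\to\mathbb R^9$, equal to $0$ on $N_X$ and to $-x$ for large $x$;
- $\mu:[0,\infty)\to\mathbb R$, equal to $0$ on $[0,2]$, nonnegative on $[2,3]$, equal to $1$ on $[3,5]$, and equal to $-1$ on $[6,\infty)$.

Let $A_2$ have initial set $N_X\times I^3$, output $z$, and dynamics
$$
\dot x=b(x),\qquad\dot z=\lambda(x)P(x)+\mu(|z|)\,z .
$$
Let $A_1$ have initial set $I^3$, dynamics $\dot x=-x$, and output $0$. Both systems are admissible.

*If $\Omega$ does not extend, the instance is robustly true.* We use Ważewski's retract argument. Let $f_2'$ be Lipschitz and uniformly close to $f_2$. On $|z|=3$ the radial velocity of $f_2$ is at least $3-\frac54$, so $f_2'$ crosses this hypersurface transversally outward.

Suppose that every $f_2'$-trajectory from $X\times\{0\}$ reaches it. By transversality the first hitting time is continuous. The value of $z/3$ at that time defines a continuous map $\Omega':X\to S^2$.

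For $x\in Y$, the unperturbed $z$ moves along the ray through $P(x)$ with speed at least $\frac34$ until it reaches $|z|=4$, which happens before time $6$. If $\|f_2'-f_2\|$ is small enough, Grönwall's inequality keeps the perturbed $z$ within $\frac14$ of the unperturbed one during that time, uniformly in $x$. It follows that $\langle\Omega'(x),\Omega(x)\rangle>0$ on $Y$. Hence $\Omega'|_Y$ is homotopic to $\Omega$, and $\Omega$ extends, a contradiction.

So some trace stays in $|z|<3$ forever. Thus $D_\infty\le3$ for all sufficiently small perturbations.

*If $\Omega$ extends, the instance is a smooth limit of robustly false instances.* Compose an extension with $r_X$. The restriction of this map to $N_Y$ is homotopic to $\Omega\circ r_Y$, and hence to $P|_{N_Y}$ in $\mathbb R^3\setminus\{0\}$. Therefore $P|_{N_Y}$ has a nowhere zero continuous extension to $N_X$. Approximating it, we obtain a smooth compactly supported $Q:\mathbb R^9\to\mathbb R^3$ with $Q\ne0$ on $N_X$ and $\langle Q,P\rangle>0$ on $N_Y$.

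For $\eta>0$, add $\eta Q(x)$ to $\dot z$. The resulting system is admissible. Along a trajectory from the initial set, $x$ is constant and $v=\lambda(x)P(x)+\eta Q(x)$ is nonzero. The point $z$ moves with velocity $v$ until $|z|=2$, where $\langle z,v\rangle\ge0$. From then on, while $|z|\le5$,
$$
\frac d{dt}\langle z,v\rangle=|v|^2+\mu(|z|)\langle z,v\rangle\ge|v|^2 .
$$
So every trace reaches $|z|=5$, and $D_\infty\ge5$. By Proposition 1, this instance is robustly false.

*Conclusion.* Suppose an algorithm as in the statement exists. Run it on $(A_1,A_2,4)$ with a computable oracle and a Lipschitz bound that has positive slack. If $\Omega$ does not extend, it answers yes. If $\Omega$ extends, it cannot answer yes: the finitely many oracle answers in such a run would also be valid for a robustly false instance with small $\eta$. Thus non-extendability is semi-decidable.

Extendability is also semi-decidable. By Weierstrass approximation and homotopy extension, it is equivalent to the existence of a rational polynomial map with no zero on $X$ and positive inner product with $\Omega$ on $Y$. So extendability is decidable, contradicting [18]. ∎

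## 5. Discussions

On a bounded horizon, the trace distance is computable and only equality with $c$ obstructs a decision. On an unbounded horizon the distance is discontinuous, and the forms of termination separate. For admissible systems, a sound procedure can halt densely (Theorem 3), and a known margin permits a decision (Theorem 4). An unknown margin does not (Theorem 5).

The two positive results rest on Proposition 7. In dimension at least three, every spurious path of a grid model is followed by a true trajectory of one nearby autonomous system, and this fact has a finite witness.

### 5.1 Future Research Directions

**Smoother perturbations.** The tubes in Proposition 7 are thin, and we do not control $Df'$. We do not know whether any sound procedure has a $C^1$-dense halting set.

**Low dimensions.** The condition $n\ge3$ is used to separate the curves and to provide the three coordinates $u,s,\theta$. Dense termination for planar systems needs a different argument. We also do not know the least dimension in which Theorem 5 holds.

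## Appendix A. Basic Definitions and Notations

Unless stated otherwise, $|\cdot|$ is the maximum norm on state spaces and the Euclidean norm on the output space. Lipschitz constants refer to these norms. The set $B_r(x)$ is the closed cube of radius $r$ around $x$. For a function, $\|\cdot\|$ is the supremum of its norm over its domain.

A *polyhedron* is a nonempty finite union of convex polytopes with rational vertices, so it is compact. A subset of $\Theta$ is *$\eta$-dense* if every point of $\Theta$ is within $\eta$ of it. *Smooth* means $C^\infty$. A property is *semi-decidable* if some algorithm halts exactly on the inputs that have it.
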